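# Exact Generalized Circulations in Subquadratic Time for Networks with Moderate Path Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Las Vegas algorithm that solves the generalized circulation problem exactly. Let the network have $n$ nodes and $m$ arcs, and let $B$ be the largest integer in its capacities and gains. Suppose that all flow-generating cycles pass through the sink, and let $P\le B^n$ be the largest gain of a simple path. Up to a factor $(m\log B)^{o(1)}$, the expected number of arithmetic operations is $m(\sqrt m\log B+\log P)$. If the gains have a common denominator at most $B$, then $\sqrt m$ can be replaced by $\sqrt n$. The bound is thus about $m^{3/2}\log B$ when $P\le B^{\sqrt m}$, as it is when every arc away from the sink has gain at most 1. On arbitrary networks the algorithm needs about $mn\log B$ operations, which also improves the published bounds.

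**Key Words:** Generalized circulation, generalized maximum flow, exact algorithms, minimum cost flow, scaling, highest-gain path.

## 1 Introduction

In a generalized network $G=(V,E,u,\gamma,s)$, each unit of flow that enters an arc $a$ leaves it as $\gamma_a$ units. The *generalized circulation problem* asks for a flow that respects the capacities $u$, is conserved at all nodes but the sink $s$, and has the largest net inflow at $s$. We take $G$ to be connected and without loops or multiple arcs. Capacities are positive integers, gains are ratios of positive integers, and all these integers are at most $B\ge2$. As in [4], $G$ is *restricted* if every cycle of gain greater than 1 passes through $s$.

Goldberg, Plotkin and Tardos [4] found the first polynomial combinatorial algorithms. Goldfarb, Jin and Orlin [5] combined Onaga's highest-gain paths [12] with scaling and solved restricted problems in $O(m^2(m+n\log n)\log B)$ operations. Radzik [15] lowered this to $\tilde O(m^2n\log B)$, and Vaidya's interior point method [20] gives $O(m^{1.5}n^2\log (nB))$. Végh [22] obtained a strongly polynomial algorithm, which Olver and Végh [11] improved to $O(m^2(m+n\log n)\log m)$ for capacitated networks.

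Approximation is much cheaper [3, 10]. Up to logarithmic factors in the data and in $1/\delta$, additive error $\delta$ is attained in time $m+n^{1.5}$ by Jiang, Kapralov, Li and Sidford [7]; see [8] for convex versions. However, the usual rounding to an exact solution needs $\Omega(n\log B)$ bits of accuracy. Even a method spending linear time per bit would therefore give no better than $mn\log B$.

We go below $mn$ on a large class of networks. Let $\hat O(\cdot)$ hide a factor $(m\log B)^{o(1)}$. Put $\nu=n$ if the gains have a common denominator at most $B$, and $\nu=m$ otherwise. Let $P\ge1$ be the largest gain of a simple directed path in $G$. We solve a restricted problem exactly in

$$\hat O\bigl(m(\sqrt\nu\,\log B+\log P)\bigr)$$

expected arithmetic operations. For $B=n^{O(1)}$, this is $O(m^{2-\Omega(\epsilon)})$ whenever $\log P\le m^{1-\epsilon}$.

The parameter $P$ concerns only paths of the input network, not residual paths. For instance, $P\le B^2$ if a commodity is bought and sold at $s$ and moved through an arbitrary lossy network. The bound also holds for an unrestricted network, with $W$ in place of $P$, if it has an optimal dual solution with entries in $[1/W,W]$. With no assumption at all we obtain $\hat O(mn\log B)$.

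The idea is that a tiny nonzero number needs a large part of the network to produce it. A cycle whose gain is very near 1, but not 1, must be long. A tightly connected set of nodes whose surplus is very near 0, but not 0, must be large. After about $\sqrt\nu\log B$ scaling phases only about $\sqrt\nu$ independent quantities of either kind remain, and we resolve them without computing the remaining bits one by one.

Several ingredients come from earlier work. Minimum cost flows with costs $-\ln\gamma$ appear in [19, 4], fixing arcs in [17], contraction in [13, 15], and layering by magnitude in [21]. Our price updates resemble the box-constrained steps of [2]. Karczmarz, Nadara and Sokołowski [9] cluster near-ties to compute exact shortest paths with rational weights. The count in Lemma 6 is a variant of a lemma of Goemans (see [14]).

Section 2 fixes notation. Section 3 gives a subroutine for ordinary flows, which Section 4 uses for the scaling phases and for canceling flow-generating cycles. Section 5 presents the main algorithm, and Section 6 concludes.

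## 2 Preliminaries

Auxiliary networks may have parallel arcs, rational data, and supplies $b_v$ with $b_s=0$. In $G$ itself, $b=0$. A *pseudoflow* is a vector $0\le f\le u$. Its *imbalance* at $v$ is

$$e_f(v)=b_v+\sum_{a\text{ into }v}\gamma_af_a-\sum_{a\text{ out of }v}f_a .$$

An arc $a=(v,w)$ gives a residual arc $(v,w)$ of capacity $u_a-f_a$ and gain $\gamma_a$, and a residual arc $(w,v)$ of capacity $\gamma_af_a$ and gain $1/\gamma_a$. Those of positive capacity $r_a$ form the set $E_f$.

*Prices* are vectors $y\in\mathbb R^V$ with $y_s=1$; they are the reciprocals of the labels of [5]. An arc $a=(v,w)$ is *tight* if $\gamma_ay_w=y_v$, and its *relabeled flow* is $y_vf_a$. On tight arcs, relabeled flow behaves as ordinary flow. Define

$$F(y)=\sum_vb_vy_v+\sum_{a=(v,w)\in E}u_a(\gamma_ay_w-y_v)^+,\qquad Y_f(y)=\sum_{a=(v,w)\in E_f}r_a(\gamma_ay_w-y_v)^+ .$$

From $ut^+=ft+(u-f)t^++f(-t)^+$ we get, for every pseudoflow,

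$$F(y)=\sum_vy_ve_f(v)+Y_f(y).\tag{1}$$

We call $f$ and $y$ *complementary* if $Y_f(y)=0$. Minimizing $F$ is the dual problem, and its minimizers are the *optimal prices*. They are complementary to every optimal flow. Conversely, by (1), a feasible flow with complementary prices is optimal.

For $y>0$ put $\operatorname{gap}(f,y)=\sum_{v\ne s}y_v|e_f(v)|+Y_f(y)$. If $|z-y|\le\kappa y$ coordinatewise and $\kappa\ge1$, then (1) gives

$$F(y)-F(z)+Y_f(z)\le\kappa\operatorname{gap}(f,y).\tag{2}$$

The function $F$ is convex. Each arc contributes a convex function of $\gamma_ay_w-y_v$, so $F$ is also submodular: for the coordinatewise maximum and minimum,

$$F(y\vee z)+F(y\wedge z)\le F(y)+F(z).\tag{3}$$

For an integer $W\ge B$, form $G_W$ by adding to $G$ two *extra arcs* $(v,s)$ and $(s,v)$ for each $v\ne s$. Each has gain $1/W$ and capacity $4mW^3$.

**Lemma 1.** (i) If $f,y$ are complementary in $G_W$ and $\sum_{v\ne s}|e_f(v)|\le1$, then every extra arc is at most half full and $1/W\le y\le W$.

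(ii) Suppose that $G$ has optimal prices strictly between $1/W$ and $W$, or that $G$ is restricted and $W>P$. Then optimal flows of $G_W$ use no extra arc.

*Proof.* (i) Flow on the extra arc $(v,s)$ forces $y_v\le1/W$, and flow on $(s,v)$ forces $y_v\ge W$. So at most one of them is used, and it carries at most $W(mB^2+1)\le2mW^3$. Both are therefore residual, which bounds $y_v$.

(ii) In the first case the given prices are optimal for $G_W$, and complementarity excludes the extra arcs. In the second case, let $f,y$ be optimal for $G_W$. Every arc $(v,w)$ with flow has $y_v\le\gamma y_w$.

If the extra arc $(s,v)$ is used, then $y_v=W$. The nodes reachable from $v$ along used arcs of $G$ have prices at least $W/P>1$. They form a set $S\not\ni s$ that flow enters and does not leave. Hence $\sum_{w\in S}y_we_f(w)>0$, a contradiction.

If the extra arc $(v,s)$ is used, the nodes that reach $v$ along used arcs of $G$ have prices at most $P/W<1$. They form a set $S\not\ni s$ that flow leaves and does not enter. This requires a flow-generating cycle in $S$, again a contradiction. □

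We charge unit cost for an arithmetic operation, comparison or rounding on rationals. All numbers that we handle outside the following five subroutines have polynomial length. Only (T2) is randomized, and all our operation counts are expectations.

- **(T1)** An ordinary minimum cost flow with integer capacities at most $U$ and integer costs of absolute value at most $C$ can be found in time $m^{1+o(1)}\log U\log C$ [1].
- **(T2)** Single-source shortest paths with real lengths and no negative cycle can be found by a Las Vegas algorithm in time $m^{1+o(1)}$ [6]. This yields potentials that make all lengths nonnegative.
- **(T3)** The hierarchy of strong components formed as arcs are inserted in a given order can be found in time $O(m\log n)$ [18].
- **(T4)** An ordinary flow can be made acyclic by canceling cycles in $O(m\log n)$ operations [16].
- **(T5)** An uncapacitated minimum cost flow and optimal potentials on a complete digraph with $t$ nodes can be found in $O(t^3\log t)$ operations [13]. Costs are only added, subtracted and compared, so costs $-\ln\gamma$ can be handled exactly through the gains.

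## 3 A Minimum Cost Flow Subroutine

This section concerns ordinary flows. We have a loopless graph with $m\ge2$ edges, real costs $c$, a *box* of integer lower and upper bounds, and an integer feasible flow $x$. The *width* $\omega_e$ of an edge is the difference of its bounds. A cycle may traverse edges in either direction, with the corresponding signs on the costs. We often use the fact that a circulation is a sum of at most $m$ cycle flows that agree with it in sign.

Put $R=(4m)^4$. A *ladder* is a sequence of positive reals $(\theta_j)_{j\in\mathbb Z}$ with two properties:

- $\theta_{j+1}\le\theta_j/R$ for all $j$;
- if a cycle has absolute cost $\kappa\le\theta_j$, then $\kappa/R^4\le\theta_{j+4}$.

Any geometric sequence of ratio $1/R$ is a ladder. A ladder may also jump over ranges that contain no cycle costs. The box has *grade* $T$ if, for every $i\ge0$, each cycle with all widths at least $R^i$ has absolute cost at most $\theta_{i+T}$.

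The following procedure raises the grade without knowing the ladder. It maintains a partition of the nodes into *parts*, initially singletons.

**Procedure Sweep**

**Step 1.** Translate the box so that $x=0$. Let $\sigma_e$ be the largest number such that the ends of $e$ are strongly connected by residual arcs of capacity at least $\sigma_e$. Add the bounds $|x_e|\le m\sigma_e$ and drop edges of width 0.

**Step 2.** Apply potentials that make $c$ zero on a maximum-width spanning forest. Let $d_i$ be an upper estimate, within a factor 2, of $\max\{|c_e|:\omega_e\ge R^i\}$, where an empty maximum is 0.

**Step 3.** Let $H_i$ consist of the edges with $R^i\le\omega_e<R^{i+5}$. For each $i\ge0$ with $H_i\ne\emptyset$, in decreasing order, view $H_i$ as a graph on the current parts, loops included, and perform *stage $i$*:

- (a) Round the costs to multiples $\hat c$ of $d_i/R^4$, with error at most $d_i/R^4$. Consider the circulations $g$ of $H_i$ whose entries are multiples of $R^i$, with $|g|\le mR^{i+1}$ and $x+g$ in the box. Add to $x$ one that minimizes $\hat c$.
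- (b) Put $\tau_i=m\tau_{i+1}+m^2d_{i+4}+2m^2d_i/R^4$, where $\tau_{i+1}=0$ if $H_{i+1}$ is empty. Find potentials on the parts for which every residual arc of $H_i$ with capacity at least $R^i$ has reduced $\hat c$-cost at least $-2\tau_i$. *Mark* the edges of $H_i$ whose reduced $\hat c$-cost exceeds $4m\tau_i$ in absolute value.
- (c) Merge the parts in each strong component of the residual arcs of $H_i$ with capacity at least $R^{i+3}$.

**Step 4.** Undo the merges in reverse order. At each one, balance the constituent parts by sending flow along an in-tree and an out-tree of the arcs that caused the merge.

**Step 5.** Confine each edge marked at a stage $i\ge1$ to within $mR^{i+1}$ of its present flow. Fix each edge marked at stage 0 at its present flow.

**Lemma 2.** Procedure Sweep takes $\hat O(m)$ operations. It returns a sub-box containing all optimal flows, and an integer feasible flow in that sub-box. For any ladder, if the old box has grade $T$, the new box has grade $T+1$.

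*Proof.* By cycle decomposition, Step 1 excludes no feasible flow. It also preserves every $\sigma_e$, because an arc on a directed cycle of capacity at least $\sigma$ keeps capacity at least $\sigma$. Afterwards $\omega_e\le2m\sigma_e$.

*Wide edges.* We claim that after stage $i$, every edge $e$ of width at least $R^{i+4}$ lies inside a part. Take any union of parts that separates the ends of $e$ during stage $i$. The residual capacity leaving it was at least $\sigma_e$ when $x=0$. This capacity is unchanged, since $x$ is balanced on every part. So some leaving arc has capacity at least $\sigma_e/m\ge R^{i+3}$. By induction that arc is in $H_i$. Hence (c) merges the ends of $e$.

*Potentials.* We claim that after (a), each residual cycle $C$ of $H_i$ with capacity at least $R^i$ has cost at least $-\tau_i$. The lengths $\hat c+2\tau_i$ then have no negative cycle, so (T2) implements (b).

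Before (a), a residual cycle of $H_i$ with capacity at least $R^{i+1}$ extends to one of $H_{i+1}$ through the arcs merged at stage $i+1$. By induction its cost is at least $-\tau_{i+1}-md_{i+4}$.

Now decompose $g+R^iC$ into at most $m$ cycles, and let $C_1,\dots,C_k$ be those of value at least $R^{i+1}$. Every edge that exceeds the limit $mR^{i+1}$ lies on one of them. Thus $g+R^i(C-\sum_jC_j)$ is a candidate in (a), and $\hat c(C)\ge\sum_j\hat c(C_j)$. Allowing for rounding gives $c(C)\ge-\tau_i$.

*Feasibility.* The stages after stage $j$ change each edge by at most $2mR^j$. Each edge is used in Step 4 for at most one merge. Inductively, undoing a merge of stage $j$ changes an edge by at most $6m^2R^j$. Indeed, the imbalances to be corrected come from changes made since stage $j$, which total at most $3mR^j$ per edge. The arcs used had capacity at least $R^{j+3}$, so the final flow is in the box. Undoing stage 0 changes nothing.

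*Optimal flows.* Let $x^*$ be optimal and $x$ the final flow. Every cycle in a decomposition of $x^*-x$ has cost at most 0. Consider such a cycle of value at least $R^{i+1}$, or of any positive value if $i=0$.

Its edges that are too wide for $H_i$, or were used for a merge of a stage above $i$, lie inside parts at stage $i$ and have $|c_e|\le\tau_i$. By the preceding bounds on changes, and by integrality when $i=0$, its other arcs had residual capacity at least $R^i$ in (b). So all its arcs have reduced cost at least $-3\tau_i$, and therefore at most $3m\tau_i$. None was marked at stage $i$. It follows that $x^*$ satisfies the bounds of Step 5.

*Grade.* After Step 2, each nonzero $c_e$ is the cost of a cycle with all widths at least $\omega_e$. Hence $d_{i+4}$ and $d_i/R^4$ are at most $2\theta_{i+T+4}$, and by induction $\tau_i\le12m^2\theta_{i+T+4}$.

Take a cycle whose new widths are all at least $R^{i+2}$, or all at least 1 if $i=0$. It has no edge marked at stage $i$. Its absolute cost is thus at most $5m^2\tau_i\le\theta_{i+T+3}$. If $H_i$ is empty, the old grade gives this bound directly. This proves grade $T+1$.

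*Operations.* Step 1 uses (T3). Each edge lies in at most five graphs $H_i$, and after scaling, (a) is an instance of (T1) with polynomially bounded data. The parts are kept by union-find. For Step 4, order the nodes so that all parts are intervals, and keep the imbalances in a prefix-sum tree. □

**Lemma 3.** Consider an instance with lower bounds 0, nonnegative costs and integer capacities, except that arcs of positive cost may be uncapacitated. Suppose an integer feasible flow of cost at most $\Psi$ is given. For any constant $C$, an integer flow and potentials with duality gap at most $\Psi/(2m)^C$ can be found in $\hat O(m)$ operations.

*Proof.* Add the bounds $x_e\le\lfloor\Psi/c_e\rfloor$ where $c_e>0$. The given flow and all optimal flows satisfy them. The box has grade 0 for the ladder $\theta_j=m\Psi/R^j$. After $T$ sweeps, cycle decomposition shows that $x$ is within $\Phi=m^2\Psi/R^{T-1}$ of optimal.

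Return to the original bounds. A residual cycle of capacity $r$ has cost at least $-\Phi/r$, so the lengths $c_a+\Phi/r_a$ have no negative cycle. The potentials from (T2) have duality gap at most $2m\Phi$. A constant $T$ suffices. □

## 4 Scaling and Cycle Canceling

We first show how to gain one bit of accuracy in almost linear time.

**Lemma 4.** Let $y>0$, $\operatorname{gap}(f,y)\le\Psi$, and $\zeta=\Psi/(2m)^C$ for a constant $C$. In $\hat O(m)$ operations we can find a number $M$, a pseudoflow $f'$ and prices $y'>0$ with

$$\operatorname{gap}(f',y)\le4M,\qquad F(y')\le F(y)-M/2+\zeta .$$

*Proof.* Let $f_0$ saturate the arcs with $\gamma_ay_w>y_v$ and be zero elsewhere. For $a=(v,w)\in E_{f_0}$ put $\rho_a=r_ay_v$ and $c_a=1-\gamma_ay_w/y_v\in[0,1)$. Put $\beta_v=y_ve_{f_0}(v)$. Consider

$$\min_{0\le x\le\rho}\ \sum_ac_ax_a+\frac14\sum_{v\ne s}\Bigl|\beta_v+\sum_{a\text{ into }v}x_a-\sum_{a\text{ out of }v}x_a\Bigr| .\tag{4}$$

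This is a minimum cost flow problem with uncapacitated arcs of cost $1/4$ to and from $s$. Its dual is to maximize

$$-\sum_v\beta_v\pi_v-\sum_a\rho_a(\pi_w-\pi_v-c_a)^+\quad\text{subject to }|\pi|\le1/4,\ \pi_s=0 .$$

Each $x$ corresponds to the pseudoflow $g$ obtained from $f_0$ by pushing $x_a/y_v$ along each $a$. We have $Y_g(y)=\sum_ac_ax_a$. Also $y_ve_g(v)$ equals the expression inside the absolute value in (4), minus $\sum_{a\text{ into }v}c_ax_a$. So the value of $x$ lies between $\frac14\operatorname{gap}(g,y)$ and $2\operatorname{gap}(g,y)$.

In particular, $f$ gives a starting solution of value at most $2\Psi$. Round it, $\beta$ and $\rho$ down to multiples of $\zeta/(100m)$, and apply Lemma 3. In the unrounded problem we obtain a solution $x$ of some value $M$ and a dual solution $\pi$ of value at least $M-2\zeta$.

Let $f'$ correspond to $x$, and put $y'_v=y_v(1+\pi_v/2)$. Since

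$$(1-c_a)(1+\pi_w/2)-(1+\pi_v/2)\le\tfrac12(\pi_w-\pi_v-c_a),$$

identity (1) for $f_0$ shows that $F(y)-F(y')$ is at least half the dual value. □

**Lemma 5.** Suppose all data are at most $(mW)^{O(1)}$ in absolute value, and there are optimal prices with $1/W\le y^*\le W$. For $K\ge\log(mW)$, we can find $f,y$ with $1/(2W)\le y\le W$ and $\operatorname{gap}(f,y)\le2^{-K}$ in $\hat O(mK)$ operations.

*Proof.* We maintain $f$, $y$ and a scale $\Phi$ with

$$y^*\le2y,\qquad y\le W,\qquad F(y)-F(y^*)\le\Phi,\qquad \operatorname{gap}(f,y)\le10\Phi .$$

Start with $f=0$, $y_v=W$ for $v\ne s$, and $\Phi=(mW)^{O(1)}$. Each phase multiplies $\Phi$ by $3/4$, so $O(K)$ phases suffice. In a phase, put

$$\lambda=\frac{\Phi}{10n},\qquad \tilde F(z)=F(z)-\lambda\sum_{v\ne s}\frac{z_v}{y_v},\qquad Z=\{z:\ z_s=1,\ y/2\le z\le\min(2y,W)\}.$$

We find $y'\in Z$ with $\tilde F(y')\le\min_Z\tilde F+\lambda/2$, as described below.

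The point $(y+y^*)/2$ lies in $Z$. By convexity,

$$F(y')-F(y^*)\le\Phi/2+2n\lambda+\lambda/2\le3\Phi/4 .$$

The point $y'\vee y^*$ also lies in $Z$, and $F(y'\vee y^*)\le F(y')$ by (3). Therefore $\lambda\sum_v(y^*_v-y'_v)^+/y_v\le\lambda/2$, which gives $y^*\le y'+y/2\le2y'$.

By (2), $\operatorname{gap}(f,y')=O(\Phi)$. Apply Lemma 4 at $y'$ with $\zeta\le\Phi/8$. It has $M\le3\Phi/2+2\zeta$, so its pseudoflow has gap at most $7\Phi$ at $y'$. This restores the invariant.

It remains to find $y'$. The function $\tilde F$ is the dual objective after each supply is lowered by $\lambda/y_v$. For each $v\ne s$, add an arc $(v,s)$ of gain $y_v/2$ and an arc $(s,v)$ of gain $1/\min(2y_v,W)$. These arcs contribute nothing on $Z$. Choose their capacities so that their slopes outside $Z$ exceed the Lipschitz constant of $\tilde F$. Then clipping a point to $Z$ does not increase the objective.

Starting at $z=y$, repeatedly apply Lemma 4 in this network and clip. By (2), $f$ extended by zero has gap $O(\Phi)$ at every iterate, so it can start every call. Any $z,z'\in Z$ satisfy $|z'-z|\le3z$. Hence (2) also gives $\tilde F(z)-\min_Z\tilde F\le12M$. Each call thus multiplies the error by at most $23/24$ and adds at most $\zeta$. The initial error is $O(\Phi)$, so $O(\log n)$ calls with $\zeta\le\lambda/100$ suffice. Iterates are rounded to $O(K)$ bits, with the error absorbed in $\zeta$. □

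The resulting pseudoflow may still have flow-generating residual cycles of large capacity, with gains extremely close to 1. The next lemma shows that such gains occur at few scales. Give each arc the cost $-\ln\gamma_a$. Put $L=\lceil\log_2n\rceil$, $r=\lceil\sqrt n\rceil$ and $h=10Lr$.

**Lemma 6.** Let $J$ be a graph of arcs and reversed arcs of $G_W$ in which every cycle, directed or not, has absolute cost less than $W^{-2}B^{-h}$. Then the nonzero absolute cycle costs of $J$ lie in $O(\sqrt n\log n)$ intervals $[2^j,2^{j+1})$.

*Proof.* The gain of a cycle with at most $h$ edges is a ratio of integers at most $W^2B^h$. Its cost must therefore be exactly 0.

Ignore directions. Choose a maximal set of nodes at pairwise distance greater than $2r$, and grow a breadth-first forest from them. Its trees have depth at most $2r$. In a component with more than one tree, each tree has at least $r$ nodes. So there are at most $\sqrt n$ such trees in all. Apply potentials that make the forest edges cost 0.

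Scan the other edges, and *keep* an edge unless the trees at its ends are equal or are joined by a path of at most $2L-1$ kept edges. The kept edges form a graph of girth greater than $2L$ on at most $\sqrt n$ trees. By the Moore bound, their number is $k=O(\sqrt n)$.

Every remaining edge closes a cycle of at most $2L(4r+1)\le h$ edges with forest edges and kept edges. That cycle has cost 0, so the cost of the edge is a signed sum of fewer than $2L$ kept costs. Hence every cycle cost is an integer combination of the $k$ kept costs, with coefficients at most $2Ln$ in absolute value.

Suppose $p$ cycles have positive costs, each at most half the preceding one. Their $2^p$ subset sums are distinct, so $2^p\le(4Lnp+1)^k$ and $p=O(k\log n)$. Choosing one cycle from every second occupied interval proves the lemma. □

**Lemma 7.** Consider an ordinary minimum cost flow problem on arcs and reversed arcs of $G_W$, with costs $-\ln\gamma$ and integer capacities at most $2^K$. Given an integer feasible flow, an exact integer optimum can be found in $\hat O(m(K+\sqrt n\log B+\log W))$ operations.

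*Proof.* Repeat Procedure Sweep until every fundamental cycle in Step 2 has gain exactly 1. All feasible flows in the box then have the same cost, and the box contains an optimum. Gains of fundamental cycles are computed exactly. Their logarithms are needed only to relative error $m^{-O(1)}$, which takes polylogarithmically many operations each.

For the ladder $\theta_j=R^{-j}$, the initial box has grade $-O(K+\log(nW))$. So after $O(K+h\log B+\log W)$ sweeps, the edges of positive width form a graph $J$ as in Lemma 6.

If $J$ has a cycle of nonzero cost, we analyze the remaining sweeps with a second ladder. List in decreasing order the powers of $R$ that are within a factor $R^5$ of a nonzero absolute cycle cost of $J$, or above all such costs, or below all of them. This is a ladder for $J$: for each such cost $\kappa$, it contains the least power of $R$ that is at least $\kappa$, and the next four powers below it.

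By Lemma 6, only $O(\sqrt n\log n)$ terms lie between the largest and smallest nonzero costs. Index the ladder so that $\theta_0$ is the last term above all of them. The box then has grade $-K$. After $O(K+\sqrt n\log n)$ more sweeps, $\theta_T$ is below every nonzero cost, and the process stops. □

We now use such a flow to remove all flow-generating cycles. Let $f,y$ come from Lemma 5 and put $\varepsilon=2^{-K}$. For $a=(v,w)$ define

$$U_a=\lceil y_vu_a/\varepsilon\rceil,\qquad x^0_a=\lfloor U_af_a/u_a\rfloor .$$

**Lemma 8.** Suppose all gains and their reciprocals are $W^{O(1)}$. Let $x$ minimize the cost $-\ln\gamma$ among ordinary flows with $0\le x\le U$ and the node balances of $x^0$. Put $f'_a=u_ax_a/U_a$. Then $E_{f'}$ has no flow-generating cycle, and $\sum_{v\ne s}|e_{f'}(v)|\le mW^{O(1)}\varepsilon$.

*Proof.* The first claim holds because $f'$ and $x$ have the same residual arcs.

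For the second, note that $y_vf_a=\varepsilon x^0_a+O(\varepsilon)$ and $y_vf'_a=\varepsilon x_a+O(\varepsilon)$. Put $\bar\gamma_a=\gamma_ay_w/y_v$. The costs $c_a=-\ln\bar\gamma_a$ differ from the given ones by potentials, so $\sum_ac_a(x_a-x^0_a)\le0$.

The numbers $|c_a|$ and $|1-\bar\gamma_a|$ agree within a factor $W^{O(1)}$. The negative terms of the sum therefore total at most $W^{O(1)}(Y_f(y)/\varepsilon+m)$ in absolute value. Consequently

$$\sum_a|1-\bar\gamma_a|\,|x_a-x^0_a|\le mW^{O(1)} .$$

Since $x-x^0$ is a circulation, $y_w(e_{f'}(w)-e_f(w))$ equals $\varepsilon\sum_{a\text{ into }w}(\bar\gamma_a-1)(x_a-x_a^0)$, up to $W^{O(1)}\varepsilon$ per incident arc. Summing over $w$ gives the bound. □

Call a pair $f,y$ in $G_W$ *$K$-accurate* if it is exactly complementary and $\sum_{v\ne s}|e_f(v)|\le2^{-K}$. From now on $C_0$ is a sufficiently large constant.

**Lemma 9.** For $K\ge C_0\log(mW)$, a $K$-accurate pair can be found in $\hat O(m(K+\sqrt n\log B))$ operations.

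*Proof.* By Lemma 1(i), Lemma 5 applies to $G_W$. Use it with $2K$, and obtain $f'$ from Lemmas 7 and 8.

Every $v\ne s$ has a residual arc to $s$. Indeed, the imbalances are small, so if the extra arc $(v,s)$ is saturated, then $(s,v)$ carries flow. Apply Lemma 7 again to send one unit of ordinary flow from every other node to $s$ in $E_{f'}$, with all capacities $n$. These capacities do not affect the optimal cost, so the support of the solution contains a tree of highest-gain paths to $s$. The gains of these paths are prices complementary to $f'$. □

## 5 A Highest-Gain Path Algorithm

**Main Algorithm**

**Step 0.** Set $W\leftarrow B$.

**Step 1.** Set $K\leftarrow\lceil\sqrt\nu\log B+C_0\log(mW)\rceil$. Find a $K$-accurate pair in $G_W$ by Lemma 9.

**Step 2.** While some node other than $s$ has nonzero imbalance, call Double($K$) and set $K\leftarrow2K$.

**Step 3.** If no extra arc is used, STOP. If $W>B^n$, delete the extra arcs, remove the resulting excesses by flow decomposition, and STOP. Otherwise set $W\leftarrow W^2$ and go to Step 1.

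Procedure Double takes a $K$-accurate pair $f,y$. Call an arc *free* if $f_a$ is farther than $2^{-K/2}$ from both of its bounds. Free arcs are tight. The *base* of any other arc is its nearer bound.

In the *relaxed network*, free arcs have no bounds, and every other arc keeps only the bound at its base. Let $D$ contain both directions of each free arc, and the direction away from the base of each other arc. Then $D\subseteq E_f$. By Lemma 1(i), $D$ contains every extra arc.

**Procedure Double($K$)**

**Step 1.** Put the nonfree arcs at their bases and the free arcs at 0. In each connected component $Q$ of the free arcs choose a root, namely $s$ if $s\in Q$. Move all imbalances of $Q$ to the root along a spanning tree. Call the result $f^1$. The *terminals* are $s$ and the roots with nonzero imbalance. If $s$ is the only terminal, set $f'=f^1$ and $y'=y$, and go to Step 4.

**Step 2.** For each terminal $w$ and each node $v$, compute the highest gain $\Gamma(v,w)$ of a path from $v$ to $w$ in $D$. Let $N$ be the complete network on the terminals, with gains $\Gamma$, capacities 1, and supplies $b_v=e_{f^1}(v)$ for $v\neq s$. In $N$, find a complementary pair $g,z$ with total imbalance at most $2^{-2K}$ outside $s$, and with $\Gamma(v,w)z_w\le z_v$ for all terminals $v,w$.

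**Step 3.** Obtain $f'$ from $f^1$ by sending $g$ along the highest-gain paths. Put $y'_v=\max_w\Gamma(v,w)z_w$, with the maximum taken over the terminals.

**Step 4.** View $f'-f$ as a nonnegative flow on arcs and reversed arcs. Cancel its cycles, add what remains to $f$, and return the result with prices $y'$.

**Lemma 10.** The number $t$ of terminals is at most $1+6\nu\log B/K$. Each terminal $v\ne s$ has $|b_v|\le2^{-K/3}$.

*Proof.* Let $\bar f$ be the vector at the start of Step 1, before imbalances are moved. The root $v$ of a component $Q\not\ni s$ receives

$$b_v=\sum_{w\in Q}(y_w/y_v)\,e_{\bar f}(w).$$

Flow on free arcs does not affect this sum, because they are tight. On the other arcs, $\bar f$ is within $2^{-K/2}$ of $f$. So $|b_v|\le O(mW^3)2^{-K/2}\le2^{-K/3}$.

The extra arcs at $Q$ are nonfree and have base 0. Each ratio $y_w/y_v$ is a product of gains or reciprocal gains along the spanning tree. Each $e_{\bar f}(w)$ is an integer combination of 1 and the gains of the nonfree arcs of $G$ entering $w$.

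Hence $b_v$ has a denominator at most $B^k$, where $k$ is the number of arcs of $G$ with an end in $Q$. If the gains have a common denominator, we may take $k=|Q|$. In either case $b_v\ne0$ forces $k\ge K/(3\log B)$. The values of $k$ sum to at most $2\nu$. □

**Lemma 11.** Procedure Double returns a $2K$-accurate pair in $\hat O(tm+t^2K+t^3)$ operations. If $t=1$, it returns an optimal flow of $G_W$.

*Proof. Step 2.* Relabeled by $y$, all gains in $D$ are at most 1. So $t$ runs of Dijkstra's algorithm give $\Gamma$. The extra arcs and the bounds on $y$ give $W^{-2}\le\Gamma\le W^2$, and both $\Gamma(v,s)$ and $\Gamma(s,v)$ are at least $1/W$.

Without its capacities, $N$ is feasible and $y$ is dual feasible. It therefore has optimal prices, which lie in $[1/W,W]$, and an acyclic optimal flow on tight arcs. That flow carries at most $W^2\|b\|_1<1$ per arc. Thus the same prices are optimal with capacities 1, and Lemma 5 applies. Use it with $3K$ to obtain $g^0,z^0$ with gap at most $\varepsilon=2^{-3K}$.

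Next consider the ordinary flow problem of Lemma 8. We show that its capacities can be ignored. The relabeled flow that $g^0$ loses on arcs of relabeled gain below 1 is at most $\varepsilon$. The amount it gains on the other arcs is at most $F(z^0)-\sum_vb_vz^0_v$. By (2) and $F(y)=\sum_vb_vy_v$, this is at most $2W\|b\|_1+2W^2\varepsilon$.

The node balances of $\varepsilon x^0$ therefore have total absolute value $O(W\|b\|_1)+t^2W^{O(1)}\varepsilon$. This is less than $1/(2W)\le\varepsilon U_a$. So an acyclic optimum of the uncapacitated problem, found by (T5) and (T4), respects the capacities. Lemma 8 turns it into $g$, and its potentials give $z$. The cost is $\hat O(t^2K+t^3)$.

*Step 3.* The prices $y'$ agree with $z$ on the terminals. They satisfy $\gamma y'_w\le y'_v$ on every arc $(v,w)$ of $D$, and so lie in $[1/W,W]$. Free arcs are tight for $y'$, and so are all arcs on paths that carry $g$. Thus $f'$ satisfies the relaxed bounds and is at its base on every arc that is not tight for $y'$. Its imbalances outside $s$ are those of $g$. Sending $g$ takes one pass through each of the $t$ trees.

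*Step 4.* The vector $f'$ may violate the bounds that were dropped. We show that canceling cycles repairs this.

Both $f,y$ and $f',y'$ are complementary in the relaxed network. So every direction $(v,w)$ used by $f'-f$ satisfies

$$\gamma y_w\le y_v\qquad\text{and}\qquad\gamma y'_w\ge y'_v .\tag{5}$$

Every cycle of $f'-f$ therefore has gain 1 and is tight for both price vectors. We cancel these cycles by applying (T4) to the relabeled flow on the directions that are tight for $y$. This changes no imbalance and no arc that is not tight for $y'$. The result lies between $f$ and $f'$, so it satisfies the relaxed bounds.

What remains of $f'-f$ is acyclic. It decomposes into paths from nodes whose imbalance falls to nodes whose imbalance rises, and each path has an end other than $s$. By (5), every subpath has gain between $W^{-2}$ and $W^2$. So the flow on any arc differs from $f$ by at most

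$$W^3\sum_{v\ne s}|e_{f'}(v)-e_f(v)|\le2W^32^{-K}\le2^{-K/2}.$$

The dropped bounds were farther than this from $f$, so they hold too. The result is a pseudoflow complementary to $y'$, with the imbalances of $f'$. If $t=1$, these vanish outside $s$, and the flow is optimal. □

**Theorem 1.** The main algorithm finds an exact optimal generalized circulation in an expected number

$$\hat O\bigl(m(\sqrt\nu\log B+\Lambda)\bigr)$$

of arithmetic operations. Here $\Lambda$, which the algorithm need not know, can be taken to be

1. $\log P$, if $G$ is restricted;
2. $\log W^*$, if $G$ has optimal prices in $[1/W^*,W^*]$;
3. $n\log B$, for every $G$.

*Proof.* Fix $W$. Step 1 takes $\hat O(m(\sqrt\nu\log B+\log W))$ operations by Lemma 9.

By Lemmas 10 and 11, Step 2 ends no later than the first call with $K>6\nu\log B$, so there are $O(\log m)$ calls. In each call $t=O(\sqrt\nu)$. If $t>1$, then also $tK=O(\nu\log B)$. Each call thus costs $\hat O(m(\sqrt\nu\log B+\log W))$, and Step 2 ends with an optimal flow of $G_W$.

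If this flow uses no extra arc, it is optimal for $G$. By Lemma 1(ii), this happens once $W>P$ in case 1, and once $W>W^*$ in case 2.

Otherwise the algorithm stops with $W>B^n\ge P$. No extra arc $(s,v)$ is then used, since that part of the proof of Lemma 1(ii) did not need $G$ to be restricted. A node that uses its extra arc to $s$ has price $1/W<B^{-n}$. It therefore has no residual path to $s$ within $G$.

Delete the extra arcs, and set to zero the prices of all nodes with no residual path to $s$. Complementarity is preserved and all excess lies at nodes of price zero. By (1), $e_f(s)$ is at least the value of every feasible flow. No path of flow leads from $s$ to an excess, so flow decomposition [4] removes the excesses in $O(mn)$ operations without changing $e_f(s)$. This step is reached only when $\Lambda=\Omega(n\log B)$.

Finally, $\log W$ doubles from one trial to the next, and its last value is $O(\Lambda+\log B)$. □

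**Corollary 1.** Suppose $G$ is restricted and no simple directed path has more than $\sqrt m$ arcs of gain greater than 1. Then the problem is solved exactly in $\hat O(m^{3/2}\log B)$ expected operations. If the gains have a common denominator at most $B$ and no path has more than $\sqrt n$ such arcs, the bound is $\hat O(m\sqrt n\log B)$.

*Proof.* In both cases $\log P\le\sqrt\nu\log B$. □

## 6 Conclusions

The algorithm of Goldfarb, Jin and Orlin uses $O(m\log B)$ phases, each of roughly quadratic cost. For the same restricted problems we use $\hat O(\sqrt\nu\log B+\log P)$ phases of almost linear cost, followed by highest-gain path computations from $O(\sqrt\nu)$ nodes at a time.

The result has three limits. It counts arithmetic operations, as [5] does, rather than bit operations. It relies on an interior point subroutine, so it is not combinatorial. And it gives only $\hat O(mn\log B)$ when path gains and optimal prices range over $B^{\Omega(n)}$, or when the network is dense and its gains have unrelated denominators. We leave open whether the term $m\Lambda$ can be removed.
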